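# Root-$n$ estimation of treatment effects when unknown instruments destroy positivity: a reflection inequality for trimming curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables among the adjustment covariates can push propensity scores so close to zero that nonparametric estimation of a treatment effect becomes arbitrarily slow. The usual remedy is to find the instruments and discard them. We show that they need not be found. Suppose that the propensity score is the product of a confounder factor and an independent instrument factor, and that the probability of treatment given the confounder factor is at least $\epsilon$. Neither factor is observed, their distributions are unknown, and the outcome regression need not be sparse or smooth. We prove that, given the propensity score, the minimax error for the counterfactual mean is of order $\min\{1,1/(\epsilon\sqrt n)\}$, however severe the positivity violation. An estimator with no tuning parameters attains this rate, and we construct finite-sample confidence intervals. Estimating the nuisance parameters by machine learning adds only a second-order remainder. When the two factors instead add on the logistic scale, so that positivity may fail in both arms, the minimax rate is $n^{-1/2+\Theta(1/\log\log n)}$.

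## 1 Introduction

An analyst who adjusts for many covariates to avoid confounding is likely to include some that predict treatment only. Such instruments raise the efficiency bound (Hahn, 2004; Brookhart et al., 2006). If they are strong enough, the bound is infinite and root-$n$ estimation fails in the nonparametric model (Khan and Tamer, 2010). This can happen even when treated and untreated units overlap well in every true confounder.

One line of work takes the extreme propensity scores as given. Trimming changes the target population (Crump et al., 2009). The resulting bias can be reduced by smoothness assumptions near zero (Ma and Wang, 2020; Sasaki and Ura, 2022), by polynomial extrapolation (Orihara et al., 2026), or by an accurate outcome regression (Dorn, 2025). The guarantees then depend on the tail of the propensity score or on how well the outcome can be extrapolated into it.

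A second line tries to learn a reduction of the covariates that omits the instruments. It includes collaborative targeted learning (van der Laan and Gruber, 2010), the outcome-adaptive lasso (Shortreed and Ertefaie, 2017), and outcome-adapted representations (Benkeser et al., 2020; van der Laan et al., 2023; Christgau et al., 2024; Clivio et al., 2026). These methods need the reduction to be learned accurately, and their efficiency gains are typically pointwise in the data distribution.

Díaz (2018) aimed for something simpler. His $e$-score is built from a univariate regression of outcome residuals on the propensity score, without variable selection or sparsity. He conjectured that it acts much like removing the instruments, and left open the consequences of the resulting irregularity. We take up the underlying question. Can the univariate relation between outcome and propensity score undo the damage done by unknown instruments, uniformly over distributions?

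Our first contribution is a positive answer when the instruments are independent of the confounders and act multiplicatively. We prove an inequality showing that the counterfactual mean is a Lipschitz function of two curves of trimmed means (Theorem 1). These curves can always be estimated at rate $n^{-1/2}$. This gives the minimax risk up to universal constants (Theorem 2): not knowing the instruments reduces the effective sample size from $n\epsilon$ to $n\epsilon^2$, whatever their strength. We also find the minimax rate when the confounders themselves weaken positivity (Theorem 3), and we allow data-adaptive nuisance estimators (Theorem 4). Our second contribution concerns logistic propensity scores, where we show that a loss of $n^{\Theta(1/\log\log n)}$ is necessary and sufficient (Theorem 5).

The closest earlier idea is that of Eckles et al. (2020), who balance a latent confounder in a regression discontinuity design using exogenous noise of *known* distribution. In our setting the corresponding distribution is unknown and may not even be identified. Liu et al. (2025) use a multiplicative treatment model with an *observed* instrument to handle unmeasured confounding. We know of no earlier root-$n$ result that is uniform over the strength of unknown instruments and imposes no model on the outcome regression beyond their exclusion.

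## 2 Notation and Inferential Problem

We observe $n$ independent copies of $O=(W,A,Y)$, comprising covariates, a binary treatment and an outcome in $[0,1]$. We write $\mathbb P_n$ for the sample average. The outcome equals the counterfactual $Y_1$ when $A=1$, and the target is $\theta=E(Y_1)$. The other arm is treated by relabeling, or by standard methods if positivity holds there. Let
$$g(w)=P(A=1\mid W=w),\qquad m(w)=E(Y_1\mid W=w).$$
We often omit the argument $W$, and we set $0/0=0$. The following is assumed throughout.

**A1 (No unmeasured confounders).** $A\perp Y_1\mid W$.

A *score* is a variable $Z=z(W)$ with values in $[0,1]$. Unless stated otherwise, $Z=g(W)$.

**A2 (Hidden instrument).** $Z=UV$ for random variables $U\in[0,1]$ and $V\in(0,1]$ such that $U\perp(V,Y_1)$ and $E(U)>0$.

**A3 (Positivity given the confounder factor).** $V\ge\gamma$ and $\gamma E(U)\ge\epsilon$ for some $\gamma,\epsilon>0$.

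Let $\mathcal M(\epsilon)$ be the set of distributions satisfying A1–A3 with $Z=g(W)$, for some $\gamma$.

For example, suppose that some unknown and arbitrarily complicated transformation splits $W$ into $(W_I,W_C)$, with $W_I\perp(W_C,Y_1)$ and $g(W)=u(W_I)v(W_C)$. Then $P(A=1\mid V,Y_1)=E(U)V\ge\epsilon$, so A3 is strong positivity for an oracle who has removed the instruments. By inverse weighting, this oracle has root mean squared error at most $(n\epsilon)^{-1/2}$. The analyst does not know the split. Nothing restricts the lower tail of $U$, and the factorization need not be unique.

### 2.1 Existing estimators and their rates

The nonparametric efficiency bound contains the term $E\{\operatorname{Var}(Y_1\mid W)/g(W)\}$ (Hahn, 1998), which can be infinite in $\mathcal M(\epsilon)$. If $m$ is unrestricted, Lemma 3 in the Supplementary Materials shows that every estimator has worst-case mean absolute error at least $P\{g(W)\le1/n\}/22$. In $\mathcal M(1/4)$ this probability can be $1/2$ at any sample size. A guarantee that uses only the distribution of $g(W)$ therefore cannot give even uniform consistency.

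For a working outcome regression $m_1$ and a correct propensity score, Díaz (2018) defines
$$r_1=E\{Y-m_1(W)\mid A=1,g(W)\},\qquad e_1=E\{g(W)\mid r_1\},$$
and weights by $1/e_1$. This pools the propensity strata that share a value of $r_1$, and does nothing where $r_1$ is one-to-one.

The latter case arises easily. Let $W=(U,V)$, where $U$ has density $2(1-u)$ and $V$ is independent of $U$ and uniform on $\{1/2,1\}$. Let $Y_1$ be Bernoulli with mean $V/2$, and let $m_1$ be constant. For $x<1/2$,
$$P(V=1\mid g=x)=\frac{1-x}{3-5x},$$
which is strictly increasing. Thus $e_1=g$ on $\{g<1/2\}$, and the $e$-score estimating function has infinite variance. Yet this distribution lies in $\mathcal M(1/6)$.

## 3 Removing instruments through trimming curves

We use the same univariate regression as the $e$-score, but integrate it against trimming weights. For $x>0$ let
$$k_x(z)=(1-x/z)_+^2,\qquad k_x(0)=0.$$
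This is a smooth version of $1\{z>x\}$. Smooth trimming has been used by Yang and Ding (2018) and Branson et al. (2023).

**Definition 1 (Trimming curves).** Let
$$K(x)=E\{Y_1k_x(Z)\},\qquad S(x)=E\{k_x(Z)\}.$$
For a probability distribution $\pi$ on $(0,1]\times[0,1]$, let
$$R_\pi(x)=\int\{K(x/v)-y\,S(x/v)\}\,d\pi(v,y),\qquad \theta(\pi)=\int y\,d\pi(v,y).\tag{1}$$

For a curve, $\|\cdot\|$ denotes the norm of $L_2((0,\infty),dx)$.

The distribution $\pi$ is a candidate for the law $\pi_0$ of $(V,Y_1)$. The equation $R_\pi=0$ is linear in $\pi$ and does not require the law of $U$. It is an analogue of the cross-relation used in blind channel identification (Xu et al., 1995). It may have many solutions, but the next theorem shows that all approximate solutions give nearly the same mean.

**Theorem 1 (Reflection inequality).** *Assume A2. Then $R_{\pi_0}=0$. For any $\pi$, let $(V',Y')\sim\pi$ be independent of $(U,V,Y_1)$. For every $t>0$,*
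$$|\theta(\pi)-\theta|\le\frac{3\|R_\pi\|}{E(U)\sqrt t}+P(VV'<t).\tag{2}$$
*In particular, if $V\ge\gamma$ and $V'\ge b$, then*
$$|\theta(\pi)-\theta|\le\frac{3\|R_\pi\|}{E(U)\sqrt{\gamma b}}.\tag{3}$$

The norm in (3) is weak enough to be estimated without positivity. Since $\|k_\cdot(z)\|^2=z/5$, integrating over the trimming level exactly cancels the factor $1/g$ in the variance of inverse weighting. The theorem says that this norm nevertheless controls $\theta$, and that the instrument enters the bound only through its mean. The proof rests on an identity that leaves the norm unchanged when $VV'$ is replaced by its reciprocal, with a suitable weight.

The equation can also be applied to residuals. Only the bias of the outcome regression then has to be free of the instrument. Let $m_1$ and $g_1$ be functions with values in $[0,1]$, with $E(g_1)>0$. Define $R^1_\pi$ by (1), now for $\pi$ on $(0,1]\times[-1,1]$, from the curves
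$$K^1(x)=E\{A(Y-m_1)k_x(g_1)/g_1\},\qquad S^1(x)=E\{k_x(g_1)\}.$$

**Corollary 1 (Collaborative double robustness).** *Suppose that either*

1. *$m_1=m$, or*
2. *$g_1=g=UV$ with $U\in[0,1]$, $V\in(0,1]$ and $U\perp(V,\,m-m_1)$.*

*Then $R^1_\pi=0$ has a solution, and every solution satisfies $E(m_1)+\theta(\pi)=\theta$.*

**Remark 1.** Some restriction on how the factors combine is needed. By the conditional quantile transform, any joint law of $(g(W),Y_1)$ can be generated as $g(W)=G(U,Y_1)$ with $U$ uniform and independent of $Y_1$. Independence alone therefore places no restriction on that law.

## 4 Proposed Estimators

We minimize the empirical version of $\|R_\pi\|$. Let $\Pi_b$ be the set of distributions on $[b,1]\times[0,1]$.

**Step 1.** *Estimate the curves.* Obtain $\hat K,\hat S\in L_2$ as described below, and substitute them in (1) to get $\hat R_\pi$.

**Step 2.** *Solve the estimating equation.* Let $\hat\pi_b$ minimize $\|\hat R_\pi\|$ over $\Pi_b$. Denote the minimum by $\hat\rho_b$, and put $\hat\theta_b=\theta(\hat\pi_b)$.

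**Step 3.** *Select the support.* Let $\hat b$ minimize $(\hat\rho_b+n^{-1/2})/\sqrt b$ over $b\in\{1,\frac12,\frac14,\dots\}$, and put $\hat\theta=\hat\theta_{\hat b}$.

Step 2 is a convex quadratic problem in $\pi$ that does not involve the dimension of $W$. Its minimum is attained because $\Pi_b$ is weakly compact and dilation is continuous in $L_2$. We break ties by the smallest $\theta(\pi)$ and the largest $b$.

**Lemma 1 (Error in terms of the curves).** *Assume A2 and A3, and let $\eta=\|\hat K-K\|+\|\hat S-S\|$. Then*
$$|\hat\theta_\gamma-\theta|\le\frac{6\eta}{\epsilon},\qquad |\hat\theta-\theta|\le\frac{3\sqrt2\,(1+\sqrt n\,\eta)^2}{\epsilon\sqrt n}.$$

### 4.1 Achieving the minimax rate

To isolate the cost of the positivity violation, we first take $g$ as known and use
$$\hat K(x)=\mathbb P_n\{AYk_x(g)/g\},\qquad \hat S(x)=\mathbb P_n\{Ak_x(g)/g\}.\tag{4}$$

**Theorem 2 (Root-$n$ estimation without positivity).** *Use the curves (4), and let $n\ge1$.*

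*(a) The estimator $\hat\theta$, which uses neither $\gamma$ nor $\epsilon$, satisfies*
$$\sup_{\mathcal M(\epsilon)}E|\hat\theta-\theta|\le\min\Big\{1,\frac{16}{\epsilon\sqrt n}\Big\}\quad\text{for every }\epsilon>0.$$

*(b) Assume A2 and A3, and let $0<\alpha<1$. The interval*
$$\big\{\theta(\pi):\pi\in\Pi_\gamma,\ \|\hat R_\pi\|\le(\alpha n)^{-1/2}\big\}$$
*covers $\theta$ with probability at least $1-\alpha$. Its expected length is at most $12/(\epsilon\sqrt{\alpha n})$.*

*(c) If $\epsilon\le1/4$, every estimator $\tilde\theta$, even one that is given $g$ and the law of $W$, satisfies*
$$\sup_{\mathcal M(\epsilon)}E|\tilde\theta-\theta|\ge\frac1{800}\min\Big\{1,\frac1{\epsilon\sqrt n}\Big\}.$$
*This remains true if $U$ and $V$ are required to be functions of $W$.*

In the example of Section 2.1, $\hat\theta$ is root-$n$ consistent although the nonparametric efficiency bound is infinite. Comparison with the oracle error $(n\epsilon)^{-1/2}$ shows that the worst-case price of not knowing the instruments is to square the positivity constant.

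**Remark 2.** Parts (a) and (b) use only the data $(A,AZ,AY)$ and the relation $P(A=1\mid Z,Y_1)=Z$. They therefore also apply to a static longitudinal regime with known, sequentially randomized treatment probabilities. There $A$ indicates full adherence, and A2 and A3 are imposed on the product $Z$ of the treatment probabilities along the counterfactual covariate history.

If A3 is weakened to a moment condition, root-$n$ estimation is no longer possible.

**Theorem 3 (Weak positivity in the confounders).** *Fix $\kappa>0$, $M\ge2$ and $0<u_0\le1/2$. Consider the distributions satisfying A1, A2, $E(U)\ge u_0$ and $E(V^{-\kappa})\le M$. With $g$ known, the minimax mean absolute error is of exact order $n^{-\kappa/(2\kappa+1)}$. It is attained by minimizing $\|\hat R_\pi\|$ subject to $\int v^{-\kappa}d\pi\le M$.*

For $\kappa\ge1$ the oracle still attains $n^{-1/2}$. Hidden instruments thus cost a constant factor under A3, and a power of $n$ under any such moment condition.

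### 4.2 Data-adaptive nuisance estimators

Let $\hat g\in(0,1]$ and $\hat m\in[0,1]$ be arbitrary estimators fitted on an independent sample, on which we condition. Put
$$\hat Y=\hat m+A(Y-\hat m)/\hat g,\qquad d=g/\hat g-1.$$

There are two ways to proceed. For a working score $Z$ that is fixed, or fitted on the independent sample, use
$$\hat K(x)=\mathbb P_n\{k_x(Z)\hat Y\},\qquad\hat S(x)=\mathbb P_nk_x(Z).\tag{5}$$
For the unknown score $Z=g(W)$, write $\dot k_x=\partial k_x/\partial z$ and use the one-step estimators
$$\hat K(x)=\mathbb P_n\{k_x(\hat g)\hat Y+\hat m\,\dot k_x(\hat g)(A-\hat g)\},\qquad
\hat S(x)=\mathbb P_n\{k_x(\hat g)+\dot k_x(\hat g)(A-\hat g)\}.\tag{6}$$

**Theorem 4 (Second-order remainders).** *Assume A2 and A3 for the score in use. Define*
$$\bar\eta=\begin{cases}
\sqrt{\{1+E(Zg/\hat g^2)\}/n}+E\big(\sqrt Z\,|d|\,|\hat m-m|\big)&\text{for (5)},\\[4pt]
2\sqrt{\{1+E(g/\hat g)\}/n}+E\big\{\sqrt{\hat g}\,|d|\,(|\hat m-m|+3|d|)\big\}&\text{for (6)}.
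\end{cases}$$
*Then*
$$E|\hat\theta_\gamma-\theta|\le\frac{6\bar\eta}{\epsilon},\qquad E|\hat\theta-\theta|\le\frac{3\sqrt2\,(1+\sqrt n\,\bar\eta)^2}{\epsilon\sqrt n}.$$

**Remark 3.** The remainders give little weight to regions with few treated units. For (6), the rate is $n^{-1/2}$ if $\hat g\ge1/n$ and both $|d|$ and $|\hat m-m|$ are at most a constant times $(n\hat g)^{-1/4}$. A stratum with propensity $x$ contains at most about $nx$ treated units, so this is the familiar fourth-root condition at that sample size. It asks for no consistency where the propensity is of order $1/n$ or smaller.

**Remark 4.** The remainder for (5) is the doubly robust product, and the true $g$ need not factorize. Suppose that an unknown subset of the coordinates of $W$ is independent of the remaining coordinates and $Y_1$ jointly. Then every score $\prod_jz_j(W_j)$ with $0<z_j\le1$ satisfies A2, whether or not it is a correct model for $g$. The first term of $\bar\eta$ is of order $n^{-1/2}$ if $Z/\hat g$ and $E(g/\hat g)$ are bounded.

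### 4.3 Two-sided violations on the logistic scale

Instruments in a logistic model can drive the propensity score toward both zero and one. We now replace A2 and A3 by the following assumption, in which $U$ and $V$ are on the logit scale.

**A4 (Hidden logistic instrument).** $\operatorname{logit}g(W)=U+V$, where $U\in[-\infty,\infty]$ is independent of $(V,Y_1)$, $|V|\le B$, and $P(|U|\le1)\ge p$.

Both tails of $U$ are unrestricted. The propensity score in the simulation of Díaz (2018) has this form, with $U$ contributed by the first four covariates.

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\int\zeta=1$. In the definitions of $K$ and $S$, and in (6), use the weights
$$k_t(z)=\zeta(\operatorname{logit}z-t),\qquad t\in\mathbb R,$$
with $k_t(0)=k_t(1)=0$. For $\pi$ on $[-B,B]\times[0,1]$, replace (1) by
$$R_\pi(t)=\int\{K(t-v)-y\,S(t-v)\}\,d\pi(v,y).$$
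The following lemma takes the place of the reflection inequality.

**Lemma 2 (Local extrapolation).** *Let $f:\mathbb R\to[0,1]$ satisfy $\int f\le1$ and $\int_{-2}^2f\ge p$. Let $|\Delta|\le1$ and $|Q|\le2B$ be random variables, and put $R(t)=E\{\Delta f(t-Q)\}$. For an integer $\ell\ge1$ let $L=\lceil1024\,\ell/p^2\rceil+4\ell+7$. Then*
$$|E\Delta|\le e^{C\ell}\big(\|R\|_{L_2[-L,L]}+1/\ell!\big),$$
*where $C$ depends only on $B$ and $p$.*

Take the smallest $\ell$ with $\ell!\ge\sqrt n$, and the corresponding $L$. Let $\hat\theta_{\rm logit}=\theta(\hat\pi)$, where $\hat\pi$ minimizes $\|\hat R_\pi\|_{L_2[-L,L]}$. Write $\|\cdot\|_P$ for the $L_2(P)$ norm.

**Theorem 5 (Minimax rate for logistic instruments).** *Fix $B>0$ and $0<p<1$. There are constants $c,C>0$ such that the following hold for all sufficiently large $n$.*

*(a) For every distribution satisfying A1 and A4,*
$$E|\hat\theta_{\rm logit}-\theta|\le n^{C/\log\log n}\Big(n^{-1/2}+\|\hat g-g\|_P^2+\|\hat g-g\|_P\,\|\hat m-m\|_P\Big).$$

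*(b) For every estimator $\tilde\theta$, even one that is given $g$ and the laws of $U$ and $V$, some such distribution has*
$$E|\tilde\theta-\theta|\ge n^{-1/2+c/\log\log n}.$$

Ordinary $n^{-1/4}$ nuisance rates therefore give error $n^{-1/2+o(1)}$, whatever the tails of the instrument. If $U$ is also independent of $(V,Y_0)$, then A4 holds for both arms and the same rate applies to $E(Y_1-Y_0)$.

## 5 Discussion

The relation between outcome and propensity score, on which the $e$-score is built, carries enough information to remove the effect of unknown independent instruments on the rate of estimation. It does so entirely on the multiplicative scale, and up to a subpolynomial factor on the logistic scale. The instruments are never recovered. In the proof of Theorem 2(c), the data cannot even tell which factor is the instrument.

Our guarantees are uniform over the stated models, so they do not depend on pointwise superefficiency. They do depend on independence and on the absence of interaction in the score, which are substantive assumptions. These can be checked in part, since an empty interval in Theorem 2(b) rejects A2 and A3 at level $\alpha$.

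We have not derived limiting distributions or studied numerical performance. The confidence interval requires a bound $\gamma$ and is conservative. The logistic estimator requires $B$ and $p$, and its constants are large. The exact constant in the exponent of Theorem 5 remains open.

## A Supplementary Materials

### A.1 Theorem 1 and Corollary 1

Let $\xi\in[0,1]$ be independent of everything else, with $P(\xi>y)=(1-y)^2$. Then $E\xi=1/3$ and $k_x(z)=P(\xi z>x)$. Put
$$X=\xi U,\qquad Q=VV',\qquad\Delta=Y_1-Y'.$$
By A2, $X$ is independent of $(Q,\Delta)$. Since $k_{x/v}(z)=k_x(vz)$,
$$R_\pi(x)=E[\Delta\,1\{XQ>x\}].$$
If $\pi=\pi_0$, exchanging $(V,Y_1)$ and $(V',Y')$ preserves the joint law, fixes $Q$, and reverses the sign of $\Delta$. Hence $R_{\pi_0}=0$.

For general $\pi$, let $(\tilde X,\tilde Q,\tilde\Delta)$ be an independent copy of $(X,Q,\Delta)$, and define
$$H(x)=E[\Delta Q\,1\{X/Q>x\}].$$
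The variables $X$ and $\tilde X$ can be exchanged without changing the joint law. Therefore
$$\begin{aligned}
\|R_\pi\|^2&=E\{\Delta\tilde\Delta\min(XQ,\tilde X\tilde Q)\}\\
&=E\{\Delta\tilde\Delta\min(\tilde XQ,X\tilde Q)\}\\
&=E\{\Delta Q\,\tilde\Delta\tilde Q\min(\tilde X/\tilde Q,\,X/Q)\}=\|H\|^2.
\end{aligned}$$
The first and last steps use $\min(a,b)=\int_0^\infty1\{a>x\}1\{b>x\}\,dx$. Fubini's theorem applies because the displayed integrands are bounded by one.

By the Cauchy–Schwarz inequality,
$$\big|E\{\Delta\min(X,Q/t)\}\big|=\Big|\int_0^{1/t}H(x)\,dx\Big|\le t^{-1/2}\|R_\pi\|.$$
Since $X\le1$, the minimum equals $X$ on $\{Q\ge t\}$. Using $|\Delta|\le1$ and independence, we get
$$E(X)\,|E\Delta|=|E(\Delta X)|\le t^{-1/2}\|R_\pi\|+E(X)P(Q<t).$$
Now $E(X)=E(U)/3$ and $E\Delta=\theta-\theta(\pi)$, which gives (2). Taking $t=\gamma b$ gives (3).

For the corollary, let $s=m-m_1$. In both cases A1 gives $K^1(x)=E\{s\,k_x(g_1)\}$. Repeat the argument with $Z=g_1$ and with $s$ in place of $Y_1$, taking $(U,V)=(g_1,1)$ in the first case. The only change is that $|\Delta|\le2$, which doubles the last term of (2). The law of $(V,s)$ solves the equation. For any solution, letting $t\downarrow0$ gives $\theta(\pi)=E(s)$. ∎

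### A.2 Lemma 1

For $v\le1$ we have $\|f(\cdot/v)\|=\sqrt v\,\|f\|\le\|f\|$. Hence
$$\|\hat R_\pi-R_\pi\|\le\eta\quad\text{for every }\pi.\tag{7}$$
If $b\le\gamma$, then $\pi_0\in\Pi_b$, so $\hat\rho_b\le\eta$. Thus $\|R_{\hat\pi_\gamma}\|\le2\eta$, and (3) gives the first claim.

For the second, put $\tau=n^{-1/2}$ and take a grid point $b\in(\gamma/2,\gamma]$. By (3), (7) and the definition of $\hat b$,
$$|\hat\theta-\theta|\le\frac{3(\hat\rho_{\hat b}+\eta)}{E(U)\sqrt{\gamma\hat b}}
\le\frac{3(1+\eta/\tau)}{E(U)\sqrt\gamma}\cdot\frac{\hat\rho_{\hat b}+\tau}{\sqrt{\hat b}}
\le\frac{3(1+\eta/\tau)(\eta+\tau)}{E(U)\sqrt{\gamma b}}.$$
Finally, $E(U)\sqrt{\gamma b}\ge\epsilon/\sqrt2$. ∎

### A.3 Theorem 2

All our lower bounds use the following form of Le Cam's two-point method.

**Lemma 3.** *Consider two distributions satisfying A1 with the same law of $(W,A)$, with $Y=0$ when $A=0$, and with $Y_1$ binary. Suppose their regressions $m_a,m_b$ take values in $[1/4,3/4]$ and satisfy $nE\{g(m_a-m_b)^2\}\le1/4$. Then every estimator has mean absolute error at least $|\theta_a-\theta_b|/11$ under one of them.*

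*Proof.* The Kullback–Leibler divergence between Bernoulli laws with means in $[1/4,3/4]$ is at most $16/3$ times the squared difference of the means. The divergence between the laws of the two samples is therefore at most $4/3$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2/3}$. The two risks thus sum to at least $|\theta_a-\theta_b|(1-\sqrt{2/3})$. ∎

**Parts (a) and (b).** The curves (4) are unbiased. Since $\|k_\cdot(z)\|^2=z/5$,
$$E\|\hat K-K\|^2\le\frac1nE\Big(\frac{A}{g^2}\cdot\frac g5\Big)\le\frac1{5n},$$
and the same holds for $\hat S$. Hence $E\eta^2\le4/(5n)$. Part (a) follows from Lemma 1, because $3\sqrt2\,(1+2/\sqrt5)^2<16$ and $\hat\theta\in[0,1]$.

The set in (b) is an interval, being a linear image of a convex set. By (7) it contains $\theta$ whenever $\eta\le(\alpha n)^{-1/2}$, which has probability at least $1-\alpha$ by Markov's inequality. By (3) and (7), each of its points is within $3\{(\alpha n)^{-1/2}+\eta\}/\epsilon$ of $\theta$. Taking expectations gives the bound on its length.

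**Part (c).** Put $\gamma=3\epsilon$ and $\delta=\min\{1,1/(\gamma\sqrt n)\}/16$. Let $X_1,X_2\in\{\gamma,1\}$ be independent, with $P(X_1=\gamma)=1/3$ and $P(X_2=\gamma)=2/3$. Let $W=X_1X_2$. Given $(X_1,X_2)$, draw $A$ and $Y_1$ as independent Bernoulli variables, where $A$ has mean $W$ and the mean of $Y_1$ is as follows.

| | $U$ | $V$ | Mean of $Y_1$ |
|---|---|---|---|
| $P_a$ | $X_2$ | $X_1$ | $\frac12+4\delta\,1\{X_1=\gamma\}$ |
| $P_b$ | $X_1$ | $X_2$ | $\frac12+\delta\,1\{X_2=\gamma\}$ |

Both distributions lie in $\mathcal M(\epsilon)$, since $E(U)\ge1/3$.

At $W=1$ both regressions equal $1/2$. At $W=\gamma$ both equal $1/2+4\delta/5$, because $P(X_1=\gamma\mid W=\gamma)=1/5$. At $W=\gamma^2$, which has probability $2/9$, they differ by $3\delta$. Therefore
$$\theta_a-\theta_b=2\delta/3,\qquad nE\{g(m_a-m_b)^2\}=2n\gamma^2\delta^2\le1/4.$$
Lemma 3 gives the lower bound $2\delta/33\ge\min\{1,1/(\epsilon\sqrt n)\}/792$.

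To make the factors functions of $W$, append to $W$ a label that is uniform on $\{1,\dots,5N\}$ and independent of the product $X_1X_2$. When the product equals $\gamma$, let $X_1=\gamma$ exactly when the label lies in a fixed set of size $N$. Every such set leaves the law of $(X_1,X_2)$, and hence $\theta_a$ and $\theta_b$, unchanged.

Now draw the set uniformly at random and let $N\to\infty$ with $n$ fixed. The sampled labels are distinct with probability tending to one, and their membership indicators converge to independent Bernoulli$(1/5)$ variables. The mixture law of the sample thus approaches, in total variation, the law with uninformative labels. The same lower bound follows. ∎

### A.4 Theorem 3

The constraint set is weakly compact and contains $\pi_0$, so the minimizer satisfies $\|R_{\hat\pi}\|\le2\eta$ by (7). For every feasible $\pi$, Markov's inequality gives $P(VV'<t)\le M^2t^\kappa$. By (2), the risk is at most $6/(u_0\sqrt{nt})+M^2t^\kappa$. Taking $t=n^{-1/(2\kappa+1)}$ gives the upper bound.

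For the lower bound, let $n\ge2$, $x=n^{-1/(2\kappa+1)}$ and $a=x^\kappa/2$. Let $V=x$ with probability $a$ and $V=1$ otherwise. Independently, let $U=x^j$ with probability $2^{-j-1}$, for $j\ge0$. Then $E(V^{-\kappa})\le2$ and $E(U)\ge1/2$.

Take $W=g(W)=UV$, and generate $A$ and $Y_1$ independently given $(U,V)$. Let $Y_1$ be Bernoulli with mean $1/2$ when $V=1$. When $V=x$, let its mean be $3/4$ under one distribution and $1/4$ under the other.

The regressions agree at $W=1$. For $j\ge1$ we have $P(V=x\mid W=x^j)=2a/(1+a)$, so they differ there by at most $a$. The quantity in Lemma 3 is thus at most $nxa^2=1/4$. The targets differ by $a/2=n^{-\kappa/(2\kappa+1)}/4$, which proves the claim. ∎

### A.5 Theorem 4

By Lemma 1 it suffices to show that $(E\eta^2)^{1/2}\le\bar\eta$. We bound the bias and the standard deviation of each curve in $L_2$. Note that
$$E(\hat Y\mid W)=m+d(m-\hat m).$$
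Also, $|\hat Y|\le1$ if $A=0$, and $|\hat Y|\le1/\hat g$ if $A=1$.

For (5), $\hat S$ is unbiased, and the bias of $\hat K$ has norm at most $E(\sqrt{Z/5}\,|d|\,|\hat m-m|)$. Each curve has variance at most $\{1+E(Zg/\hat g^2)\}/(5n)$. This proves the first case.

For (6), put $y=x/z$. On $y<1$ we have $\dot k_x(z)=2y(1-y)/z$ and $\ddot k_x(z)=(6y^2-4y)/z^2$, and both vanish on $y>1$. Integration gives
$$\|k_\cdot(z)\|^2=\frac z5,\qquad\|\dot k_\cdot(z)\|^2=\frac2{15z},\qquad\|\ddot k_\cdot(z)\|^2=\frac8{15z^3}.$$
Since $\sqrt{1/5}+\sqrt{2/15}<1$, each summand in (6) has norm at most $1$ if $A=0$, and at most $\hat g^{-1/2}$ if $A=1$. Each curve therefore has variance at most $\{1+E(g/\hat g)\}/n$.

Let $T_x=k_x(g)-k_x(\hat g)-\dot k_x(\hat g)(g-\hat g)$. Conditioning on $W$ gives
$$\begin{aligned}
E\hat S(x)-S(x)&=-E(T_x),\\
E\hat K(x)-K(x)&=E\big[-mT_x+d(m-\hat m)\{k_x(\hat g)-\hat g\,\dot k_x(\hat g)\}\big].
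\end{aligned}\tag{8}$$
The curve in braces has norm at most $\sqrt{\hat g}$. The function $\dot k_x$ is absolutely continuous, so Taylor's formula and Minkowski's inequality give
$$\|T_\cdot\|\le\sqrt{\tfrac8{15}}\int_{\hat g}^g(g-z)z^{-3/2}\,dz
=2\sqrt{\tfrac8{15}}\,\frac{(\sqrt g-\sqrt{\hat g})^2}{\sqrt{\hat g}}\le\tfrac32\sqrt{\hat g}\,d^2.$$
Adding the two biases and the two standard deviations completes the proof. ∎

### A.6 Lemma 2

Assume that $\delta=E\Delta\ne0$. Write $D=d/dt$ and $\tilde u(z)=\int u(t)e^{-zt}dt$. Constants $C$ depend only on $B$ and $p$. Define the polynomial
$$q(z)=\sum_{j<\ell}E(\Delta Q^j)z^j/j!,\qquad q(0)=\delta.$$
For $\chi\in C^\ell$ with compact support, $\int\chi R=\int f(t)E\{\Delta\chi(t+Q)\}\,dt$. Taylor's theorem then gives
$$\Big|\int f\,q(D)\chi\Big|\le\Big|\int\chi R\Big|+\frac{(2B)^\ell\|\chi^{(\ell)}\|_\infty}{\ell!}.\tag{9}$$
We construct $\chi$ supported in $[-L,L]$ such that the left side is at least $p/5$ and $\|\chi^{(j)}\|_\infty\le e^{C\ell}/|\delta|$ for $0\le j\le\ell$. The lemma then follows from (9) and the Cauchy–Schwarz inequality.

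*Step 1: a function whose transform is divisible by $q$.* We use a dimension count of the kind behind pointwise inequalities for exponential sums (Borwein and Erdélyi, 2000). The real solutions of $q(-D)y=0$ form a translation-invariant space of dimension less than $\ell$. Let $N=\lceil1024\,\ell/p^2\rceil$, and project onto this space in $L_2[0,N]$.

The $N$ indicators $1_{[j,j+1]}$ are orthonormal, so the squared norms of their projections sum to at most $\ell$. One projection thus has norm at most $\sqrt{\ell/N}\le p/32$. Subtract it from its indicator, extend by zero, and translate. This gives a function
$$h=1_{[0,1]}-e,\qquad\|e\|_2\le p/32,\qquad\|h\|_1\le\sqrt N,$$
that is supported in $[-N,N]$ and orthogonal to every solution.

If $z_0$ is a zero of $q$ of multiplicity $\mu$, the functions $t^je^{-z_0t}$ with $j<\mu$ are complex solutions. Hence $\tilde h/q$ is entire.

*Step 2: a bound on the quotient.* Write $q(z)=\delta\prod_j(1-z/z_j)$ and fix $\omega\in\mathbb R$. On the circle $|z-i\omega|=1$ we have $|\tilde h|\le\sqrt Ne^N$. By Jensen's formula, the mean of $\log|1-z/z_j|$ over this circle is
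$$\log\frac{\max(1,|z_j-i\omega|)}{|z_j|}\ge-\log(1+|\omega|).$$
Since $\log|\tilde h/q|$ is subharmonic,
$$|(\tilde h/q)(i\omega)|\le\sqrt Ne^N(1+|\omega|)^\ell/|\delta|.\tag{10}$$

*Step 3: smoothing.* Let
$$\phi_0(t)=\Big\{\frac{\sin(t/2)}{t/2}\Big\}^2=\int_{-1}^1(1-|\omega|)e^{i\omega t}d\omega.\tag{11}$$
All derivatives of $\phi_0$ are bounded by one, $\int\phi_0=2\pi$, and $\phi_0\ge2/5$ on $[-3,3]$.

Put $r=2\ell+2$, and convolve $1_{[-r-3,r+3]}$ with $r$ uniform densities on $[-1,1]$. The resulting cutoff equals one on $[-3,3]$, and its weak derivatives up to order $r$ are bounded by one. Let $\phi$ be its product with $\phi_0$. Then $\phi$ is supported in $[-4\ell-7,4\ell+7]$, and $|\phi^{(j)}|\le2^j$ for $j\le r$. Integration by parts gives
$$|\tilde\phi(i\omega)|\le(4r+6)\min\{1,(2/|\omega|)^r\}\le(4r+6)\,3^r(1+|\omega|)^{-r}.\tag{12}$$

*Step 4: the test function.* Suppose $u$ is supported in a compact interval and $\tilde u(z_0)=0$. Then
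$$v(t)=\int_{-\infty}^te^{z_0(t-s)}u(s)\,ds$$
is supported in the same interval, solves $(D-z_0)v=u$, and has transform $\tilde u(z)/(z-z_0)$. Starting from $u=h*\phi$, apply this to each zero of $q$ in turn and divide by the leading coefficient. We obtain $\chi\in C^\ell$ supported in $[-L,L]$ with
$$q(D)\chi=h*\phi,\qquad\tilde\chi=(\tilde h/q)\,\tilde\phi.$$
Fourier inversion with (10) and (12) gives $\|\chi^{(j)}\|_\infty\le e^{C\ell}/|\delta|$ for $j\le\ell$.

Finally, $1_{[0,1]}*\phi$ is nonnegative and at least $2/5$ on $[-2,2]$, and $\|f\|_2\le1$. Hence
$$\int f\,q(D)\chi\ge\frac{2p}5-\|f\|_2\|e\|_2\|\phi\|_1\ge\frac{2p}5-\frac{2\pi p}{32}\ge\frac p5.\qquad∎$$

### A.7 Theorem 5

**Part (a).** Let $f(t)=E\{\zeta(U-t)\}$. By A4, $0\le f\le1$, $\int f\le1$ and $\int_{-2}^2f\ge p$. For an independent pair $(V',Y')\sim\pi$,
$$R_\pi(t)=E\{(Y_1-Y')f(t-V-V')\}.$$
This vanishes at $\pi_0$ by symmetry.

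Let $\eta$ now be the sum of the errors of the two curves in $L_2[-L-B,L+B]$. As in (7), $\|R_{\hat\pi}\|_{L_2[-L,L]}\le2\eta$. Lemma 2 gives
$$|\hat\theta_{\rm logit}-\theta|\le e^{C\ell}(2\eta+n^{-1/2}).$$

For $|t|\le L+B$, the weight $k_t(z)$ vanishes unless $|\operatorname{logit}z|\le L+B+1$. Thus $k_t(z)/z$, $\dot k_t(z)$ and $\ddot k_t(z)$ are bounded in absolute value by $Ce^{2L}$, and so are the summands in (6). Identity (8) does not depend on the form of the weights. It follows that
$$E\eta\le C\sqrt L\,e^{2L}\big(n^{-1/2}+\|\hat g-g\|_P^2+\|\hat g-g\|_P\|\hat m-m\|_P\big).$$
Both $\ell$ and $L$ are $O(\log n/\log\log n)$, which proves (a).

**Part (b).** We perturb the outcome regression by a signed measure on $[0,B]$ that acts on the density of $U$ almost like a shift by $-L$. The perturbation then appears mainly at propensities near $e^{-L}$. Such measures are familiar from the theory of superoscillations (Aharonov et al., 2017). In this proof, $L\ge\max(1,B)$ is large, and $L$ and $\ell$ are chosen anew.

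*Step 1: the instrument.* With $\phi_0$ from (11), choose $\beta$ such that $(2\pi)^{-1}\int_{-\beta}^\beta\phi_0>\sqrt p$. Define the probability density
$$\psi(t)=c_L\{\phi_0(\beta t)+1/L\}\,e^{-t^2/(2L)}.$$
As $L\to\infty$, $c_L\to\beta/(2\pi)$, and eventually $\int_{-1}^1\psi\ge\sqrt p$. Put $a=1-\sqrt p$, and let $U$ have density
$$f(t)=(1-a)\sum_{j\ge0}a^j\psi(t+jL).$$
Then $P(|U|\le1)\ge p$, $f(t+L)\le f(t)/a$, and $P(U>L/2)\le4c_Le^{-L/8}$. Consequently
$$\int\operatorname{expit}(t)\frac{f(t+L)^2}{f(t)}\,dt\le\frac1aE\{\operatorname{expit}(U-L)\}\le Ce^{-L/8}.\tag{13}$$

*Step 2: imitating the shift.* Let $v_i=iB/\ell$ for $0\le i\le\ell$. Let $\lambda_i$ be the Lagrange weights that extrapolate polynomials of degree $\ell$ from these nodes to $-L$. Then $\sum_i\lambda_i=1$ and
$$\Lambda:=\sum_i|\lambda_i|\le\sum_i\frac{(2L\ell/B)^\ell}{i!\,(\ell-i)!}\le(4eL/B)^\ell.\tag{14}$$

The function $\psi$ is entire. Put $\Psi(t)=\sup_{z\in\mathbb C,\,|z|\le5L}|\psi(t+z)|$. The interpolation remainder formula and Cauchy's estimate on discs of radius $4L$ give
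$$\Big|\sum_i\lambda_i\psi(t-v_i)-\psi(t+L)\Big|\le\frac{(2L)^{\ell+1}}{(4L)^{\ell+1}}\Psi(t)\le2^{-\ell}\Psi(t).$$
By (11), $|\phi_0(z)|\le e^{|\operatorname{Im}z|}$. Therefore
$$\Psi(t)\le2c_L\exp\{(5\beta+13)L+5|t|-t^2/(2L)\}.$$
Since $\psi(t)\ge c_LL^{-1}e^{-t^2/(2L)}$, a Gaussian integral gives $\int\Psi^2/\psi\le e^{C_1L}$, where $C_1$ depends only on $\beta$.

Take $\ell=\lceil(C_1+1)L\rceil$ and put $F(t)=\sum_i\lambda_if(t-v_i)$. The Cauchy–Schwarz inequality, applied to the mixture that defines $f$, gives
$$\int\frac{\{F(t)-f(t+L)\}^2}{f(t)}\,dt\le4^{-\ell}\int\frac{\Psi^2}{\psi}\le e^{-L}.$$
Together with (13), this yields
$$\int\operatorname{expit}(t)\frac{F(t)^2}{f(t)}\,dt\le C_2e^{-L/8}.\tag{15}$$

*Step 3: the two distributions.* Let $V$ be independent of $U$, with
$$P(V=v_i)=p_i=\tfrac12\,1\{i=0\}+|\lambda_i|/(2\Lambda).$$
Let $W=U+V$. Its density satisfies $f_W\ge f/2$. Given $(U,V)$, draw $A$ and $Y_1$ as independent Bernoulli variables, where $A$ has mean $\operatorname{expit}(W)$. The mean of $Y_1$ at $V=v_i$ is $1/2$ under one distribution and $1/2+\delta\lambda_i/p_i$ under the other, with
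$$\delta=(8C_2n)^{-1/2}e^{L/16}.$$

Take $L=c_1\log n/\log\log n$. By (14), $e^{L/16}\Lambda\le\exp(CL\log L)\le n^{1/4}$ when $c_1$ is small enough. Thus $|\delta\lambda_i/p_i|\le2\delta\Lambda\le1/4$ for large $n$. Both distributions are then well defined and satisfy A1 and A4.

Their targets differ by $\delta\sum_i\lambda_i=\delta$, and their regressions differ by $\delta F/f_W$. By (15), the quantity in Lemma 3 is at most $2nC_2\delta^2e^{-L/8}=1/4$. The worst-case risk is therefore at least $\delta/11$, which proves (b) for any $c<c_1/16$. ∎
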